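# Alternating Direction Method with Delays in Place of Back Substitution for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separable convex minimization with $m$ linearly coupled blocks, assuming that a saddle point exists and that each coefficient matrix has full column rank. The direct extension of the alternating direction method of multipliers can diverge for $m\ge3$, and He, Tao, and Yuan obtained a convergent method by adding a Gaussian back substitution. We ask whether it suffices, with no correction and no proximal term, to choose the *age* of the iterates that each block reads. Let block $i$ read the output of block $j$ from $\tau_{ij}$ sweeps ago, and let it read the current multiplier. For every penalty parameter and every multiplier step factor $\gamma\in(0,1)$, the method converges in objective value and feasibility on all problems if and only if $\tau_{ij}=\max\{t_j-t_i,0\}$ for some distinct integers $t_i$. Every other fixed pattern diverges exponentially on some linear system. Hence the largest delay must be at least $m-1$, and this is attained. For the class of problems with a given coupling graph, the exact bound is its chromatic number minus one. With fixed delays the primal iterates may oscillate among solutions. With random delays produced by a chain of independently failing links, and again $\gamma\in(0,1)$, the whole sequence converges almost surely to a saddle point.

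**Key words.** alternating direction method, convex programming, Gaussian back substitution, delays, separable structure

**AMS subject classifications.** 90C25, 65K05

## 1. Introduction

We study the problem

$$
\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}
$$

where $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, $A_i\in\mathbb R^{l\times n_i}$, and $b\in\mathbb R^l$. Constraints $x_i\in\mathcal X_i$ are included in $\theta_i$. Throughout, each $A_i$ has full column rank and the Lagrangian of (1.1) has a saddle point. For $\beta>0$, the augmented Lagrangian is

$$
L_\beta(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2 .
$$

For $m=2$, the alternating direction method of multipliers (ADM) [8, 9] minimizes $L_\beta$ over each block in turn and then updates $\lambda$. Its direct Gauss–Seidel extension can diverge for $m=3$ [4], and no problem-independent reduction of the multiplier step repairs it [21]. The Jacobi version can diverge already for $m=2$ [10].

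Two kinds of remedy are known. One restricts the problem, for example by strong convexity [16], by an error bound [14], or to linear systems swept in random order [19]. The other adds something to the method: a correction step [11, 12, 13], proximal terms [6], or further dual variables taken from multioperator splitting [3, 17].

Our starting point is the ADM with Gaussian back substitution (ADM-G) of He, Tao, and Yuan [11]. It corrects the output $\tilde x^k$ of the direct extension by a backward pass with step size $\alpha$. The convergence theorem in [11] requires $\alpha\in(0,1)$, while the experiments there use $\alpha=1$. When all $A_i$ are identities and $\alpha=1$, the correction is "substitution form I" [11, (3.11)]:

$$
x_m^{k+1}=\tilde x_m^k,\qquad x_i^{k+1}=\tilde x_i^k-(\tilde x_{i+1}^k-x_{i+1}^k),\quad i=m-1,\dots,2.
$$

Summing these equations and iterating gives, after the first few sweeps,

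$$
\sum_{j>i}x_j^k=\tilde x_{i+1}^{k-1}+\tilde x_{i+2}^{k-2}+\dots+\tilde x_m^{k-(m-i)}.\tag{1.2}
$$

The left side is all that block $i$ sees of the later blocks. So this correction merely hands each block *older, uncorrected* outputs. This raises a question: can delays alone make the multiblock ADM converge, and if so, which delays?

We answer it completely for fixed delays in the primal blocks and multiplier step factors $\gamma\in(0,1)$. For three blocks, the convergent scheme with the smallest delays is

$$
\begin{cases}
x_1^k=\arg\min_{x_1}L_\beta(x_1,\,x_2^{k-1},\,x_3^{k-2},\,\lambda^k),\\
x_2^k=\arg\min_{x_2}L_\beta(x_1^k,\,x_2,\,x_3^{k-1},\,\lambda^k),\\
x_3^k=\arg\min_{x_3}L_\beta(x_1^k,\,x_2^k,\,x_3,\,\lambda^k),\\
\lambda^{k+1}=\lambda^k-\gamma\beta(Ax^k-b).
\end{cases}\tag{1.3}
$$

It converges in objective value and feasibility for every $\beta>0$ and $\gamma\in(0,1)$. If $x_3^{k-2}$ is replaced by $x_3^{k-1}$, which gives the direct extension, or by $x_3^{k-3}$, then for every $\gamma>0$ the scheme diverges on some problem.

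In general, a fixed pattern converges on all problems exactly when the blocks can be placed on a line so that information moves instantly in one direction and at unit speed in the other (Theorem 5.4). The multipliers and the averaged primal iterates then converge too, the latter with an $O(1/K)$ bound on the objective error and the residual (Theorem 4.3). The primal iterates themselves converge if the solution is unique, but can oscillate otherwise. This defect disappears, almost surely, if the backward links fail at random (Theorem 6.1).

Delays and lost messages have been studied mainly as disturbances of a method that already converges; see [18, 20] for delays and [2, 5, 15] for random updates. Here they are what makes the method converge. Three earlier ideas are close to ours. Our basic identity refines the contraction inequality of [11], written in partial sums of the vectors $A_ix_i$ as in [13]; ergodic rates for ADM-G are proved in [12]. Counting the energy stored in a delay line is the scattering idea of teleoperation [1]. Finally, message passing on trees is interpreted in [7] as a block Jacobi method with delays given by tree distances. We know of no earlier classification of the convergent delay patterns of the ADM.

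Section 2 fixes notation, and section 3 states the two algorithms. Section 4 proves convergence for the delays described above, and section 5 proves divergence for all other fixed delays. Section 6 treats random delays. Section 7 shows by examples that the restrictions in our theorems are needed, and section 8 concludes.

## 2. Saddle points and coupling graphs

A pair $(x^*,\lambda^*)$ is a saddle point if and only if

$$
Ax^*=b,\qquad A_i^T\lambda^*\in\partial\theta_i(x_i^*),\quad i=1,\dots,m.\tag{2.1}
$$

The saddle points form the product of the primal and dual solution sets. With $\theta^*$ the optimal value, (2.1) gives

$$
\theta(x)-\theta^*-\langle\lambda^*,Ax-b\rangle\ge0\quad\text{for all }x.\tag{2.2}
$$

Because $A_i$ has full column rank, the function $\theta_i(x_i)+\frac\beta2\|A_ix_i-a\|^2$ is strongly convex. Its minimizer is unique and depends continuously on $a$. It does not change if a vector orthogonal to the range of $A_i$ is added to $a$.

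Let $\Gamma$ be a graph on $\{1,\dots,m\}$, and write $i\sim j$ for adjacency. We denote by $\mathcal P(\Gamma)$ the class of problems (1.1), of any dimensions, in which $A_i^TA_j=0$ whenever $i\ne j$ are nonadjacent. For the complete graph, this is the class of all $m$-block problems.

## 3. ADM with delays

A *delay pattern* on $\Gamma$ assigns an integer $\tau_{ij}\ge0$ to each ordered pair with $i\sim j$. We always require that it can be executed: the blocks can be ordered so that $j$ precedes $i$ whenever $\tau_{ij}=0$.

**Algorithm 1 (fixed delays).** Let $\beta,\gamma>0$. Choose $\lambda^0$ and starting values $x^k$, $k<0$. For $k=0,1,\dots$, compute

$$
x_i^k=\arg\min_{x_i}\Big\{\theta_i(x_i)+\frac\beta2\Big\|A_ix_i+\sum_{j\sim i}A_jx_j^{k-\tau_{ij}}-b-\frac{\lambda^k}\beta\Big\|^2\Big\},\quad i=1,\dots,m,\tag{3.1}
$$

$$
\lambda^{k+1}=\lambda^k-\gamma\beta r^k,\qquad r^k:=Ax^k-b.\tag{3.2}
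$$

For a problem in $\mathcal P(\Gamma)$, including nonadjacent blocks in (3.1), with any delays, would not change $x_i^k$. The direct extension has $\tau_{ij}=0$ for $j<i$ and $\tau_{ij}=1$ for $j>i$. The Jacobi scheme has all $\tau_{ij}=1$.

**Definition 3.1.** A delay pattern is *additive* if there are integers $t_1,\dots,t_m$ such that

$$
t_i\neq t_j\quad\text{and}\quad\tau_{ij}=\max\{t_j-t_i,0\}\qquad\text{whenever }i\sim j.
$$

On the complete graph this means that, after renumbering, $\tau_{ij}=0$ for $j<i$ and $\tau_{ip}=\tau_{ij}+\tau_{jp}$ for $i<j<p$.

Additive delays can be realized by a relay of partial sums. Given vectors $z_2^k,\dots,z_m^k\in\mathbb R^l$ and $z_{m+1}^k:=0$, a *relay sweep* computes, for $i=1,\dots,m$,

$$
\begin{aligned}
x_i^k&=\arg\min_{x_i}\Big\{\theta_i(x_i)+\frac\beta2\Big\|\sum_{j<i}A_jx_j^k+A_ix_i+z_{i+1}^k-b-\frac{\lambda^k}\beta\Big\|^2\Big\},\\
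\hat z_i^k&=A_ix_i^k+z_{i+1}^k .
\end{aligned}\tag{3.3}
$$

Here $\hat z_i^k$ is the message that block $i$ sends to block $i-1$.

Consider an additive pattern. Blocks with equal $t_i$ are nonadjacent, so their ranges are orthogonal. They can be merged into one block, whose matrix has full column rank and whose subproblem separates into theirs. After merging and renumbering, we may assume $t_1<\dots<t_m$. Put $d_i=t_i-t_{i-1}\ge1$. Then Algorithm 1 is (3.3) and (3.2) with

$$
\hat z_i^k=\sum_{j\ge i}A_jx_j^{k-(t_j-t_i)},\qquad z_i^k=\hat z_i^{k-d_i}\quad(i\ge2),\tag{3.4}
$$

where the first formula also defines $\hat z_i^k$ for $k<0$.

In our second algorithm, a message either arrives at the next sweep or is lost.

**Algorithm 2 (random delays).** Let $\beta,\gamma>0$ and $\alpha\in(0,1)$. Choose $\lambda^0$ and $z_2^0,\dots,z_m^0$. For $k=0,1,\dots$, do the following.

*Step 1.* Compute (3.3) and (3.2).

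*Step 2.* Draw $I_k\subseteq\{2,\dots,m\}$ by including each index with probability $\alpha$, independently of all other draws. Set $z_i^{k+1}=\hat z_i^k$ if $i\in I_k$, and $z_i^{k+1}=z_i^k$ otherwise.

*Remark 1.* If $z_i^0=\sum_{j\ge i}A_jx_j^{-1}$, then $z_i^k$ is always a sum of terms $A_jx_j$, $j\ge i$, each with one earlier value of $x_j$. So Algorithm 2 also uses only delayed, uncorrected iterates. Both algorithms solve one ordinary ADM subproblem per block and sweep. With $t_i=i$, Algorithm 1 stores $m-1$ messages and one multiplier, as does Algorithm 2.

*Remark 2.* Let all $A_i$ be identities, and let $z_i^k$ be the sum of the corrected blocks $j\ge i$ of ADM-G. Then the back substitution [11, (3.5b)] reads $z_i^{k+1}=(1-\alpha)z_i^k+\alpha\hat z_i^k$, together with (3.2) for $\gamma=\alpha$. Thus one step of ADM-G is the conditional mean of one step of Algorithm 2 with $\gamma=\alpha$.

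## 4. Convergence with additive delays

The proof has three parts. We derive an identity for one relay sweep, turn it into a contractive property by counting the messages in transit, and deduce convergence.

### 4.1. An identity for one sweep

The optimality condition of (3.3) is

$$
A_i^T\mu_i^k\in\partial\theta_i(x_i^k),\qquad \mu_i^k:=\lambda^k-\beta\Big(\sum_{j\le i}A_jx_j^k+z_{i+1}^k-b\Big).\tag{4.1}
$$

Fix a saddle point $(x^*,\lambda^*)$. Put $\sigma_i(x)=\sum_{j\ge i}A_jx_j$ and $z_i^*=\sigma_i(x^*)$, so that $z_1^*=b$ and $z_{m+1}^*=0$. Define

$$
\begin{aligned}
\Delta^k&=\theta(x^k)-\theta^*-\langle\lambda^*,r^k\rangle,\\
\delta_i^k&=\theta_i(x_i^*)-\theta_i(x_i^k)-\langle\mu_i^k,A_i(x_i^*-x_i^k)\rangle,\\
D^k&=\Delta^k+\sum_{i=1}^m\delta_i^k+\frac{(1-\gamma)\beta}2\|r^k\|^2+\frac\beta2\|\hat z_1^k-b\|^2 .
\end{aligned}
$$

By (2.2) and (4.1), every term of $D^k$ is nonnegative when $\gamma\le1$.

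**Lemma 4.1.** *For arbitrary $z_2^k,\dots,z_m^k$ and $\lambda^k$, the output of (3.3) and (3.2) satisfies*

$$
D^k=\frac{\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2}{2\gamma\beta}+\frac\beta2\sum_{i=2}^m\big(\|z_i^k-z_i^*\|^2-\|\hat z_i^k-z_i^*\|^2\big).\tag{4.2}
$$

*Proof.* Let $e_i=A_i(x_i^k-x_i^*)$ and $g_i=z_{i+1}^k-z_{i+1}^*$. Then

$$
\sum_ie_i=r^k,\qquad e_i+g_i=\hat z_i^k-z_i^*,\qquad \mu_i^k=\lambda^k-\beta\Big(\sum_{j\le i}e_j+g_i\Big).
$$

We have $\sum_i\sum_{j\le i}\langle e_j,e_i\rangle=\frac12\|r^k\|^2+\frac12\sum_i\|e_i\|^2$. Therefore

$$
\begin{aligned}
\Delta^k+\sum_i\delta_i^k&=\sum_i\langle\mu_i^k-\lambda^*,e_i\rangle\\
&=\langle\lambda^k-\lambda^*,r^k\rangle-\frac\beta2\|r^k\|^2-\frac\beta2\sum_{i=1}^m\big(\|e_i+g_i\|^2-\|g_i\|^2\big).
\end{aligned}
$$

By (3.2),

$$
\langle\lambda^k-\lambda^*,r^k\rangle=\frac{\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2}{2\gamma\beta}+\frac{\gamma\beta}2\|r^k\|^2 .
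$$

Substituting this and using $g_m=0$ and $z_1^*=b$ gives (4.2). ∎

### 4.2. The contractive property

For an additive pattern in the form (3.4), define

$$
\mathcal E^k(x^*,\lambda^*)=\frac1{2\gamma\beta}\|\lambda^k-\lambda^*\|^2+\frac\beta2\sum_{i=2}^m\sum_{p=1}^{d_i}\|\hat z_i^{k-p}-z_i^*\|^2 .
$$

The double sum runs over the messages that have been sent but not yet read.

**Lemma 4.2.** *For an additive pattern and every saddle point, $\mathcal E^{k+1}=\mathcal E^k-D^k$.*

*Proof.* From $k$ to $k+1$, the inner sum gains the term with $\hat z_i^k$ and loses the term with $\hat z_i^{k-d_i}=z_i^k$. Now apply (4.2). ∎

### 4.3. Convergence

Write $\bar x^K=\frac1K\sum_{k=0}^{K-1}x^k$.

**Theorem 4.3.** *Let $\tau$ be additive on $\Gamma$, $\beta>0$ and $\gamma\in(0,1)$. For every problem in $\mathcal P(\Gamma)$ and all starting values, Algorithm 1 has the following properties.*

1. *The sequence $\{x^k\}$ is bounded, $r^k\to0$, and $\theta(x^k)\to\theta^*$. Every cluster point solves (1.1). In particular, $\{x^k\}$ converges if the solution is unique.*
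2. *The sequence $\{\lambda^k\}$ converges to a dual solution.*
3. *The sequence $\{\bar x^K\}$ converges to a solution. For every saddle point, with $\mathcal E^0=\mathcal E^0(x^*,\lambda^*)$,*

$$
\|A\bar x^K-b\|\le\frac1K\sqrt{\frac{8\mathcal E^0}{\gamma\beta}},\qquad
|\theta(\bar x^K)-\theta^*|\le\frac1K\Big(\mathcal E^0+\|\lambda^*\|\sqrt{\frac{8\mathcal E^0}{\gamma\beta}}\Big).\tag{4.3}
$$

*Proof.* By Lemma 4.2, for every saddle point the sequence $\mathcal E^k$ is nonincreasing, hence convergent, and $\sum_kD^k\le\mathcal E^0$. Thus $\Delta^k$, $\delta_i^k$ and $r^k$ tend to zero, and so $\theta(x^k)\to\theta^*$.

The vectors $\lambda^k$ and $\hat z_i^k$, $i\ge2$, are bounded. Hence $A_ix_i^k=\hat z_i^k-z_{i+1}^k$ is bounded for $i\ge2$. Since $r^k\to0$, so is $A_1x_1^k$. Full column rank makes $\{x^k\}$ bounded, and lower semicontinuity of $\theta$ completes the proof of assertion 1.

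For assertion 2, let $\lambda^k\to\lambda^\infty$ along a subsequence $k=k_q$. Since $\lambda^{k+1}-\lambda^k\to0$, we also have $\lambda^{k_q+p}\to\lambda^\infty$ for each fixed $p$. By (4.1) and the definition of $\delta_i^k$,

$$
\theta_i(x_i)\ge\theta_i(x_i^*)+\langle\mu_i^k,A_i(x_i-x_i^*)\rangle-\delta_i^k\quad\text{for all }x_i.\tag{4.4}
$$

By (3.4),

$$
\mu_i^k=\lambda^k-\beta r^k+\beta\sum_{j>i}A_j\big(x_j^k-x_j^{k-(t_j-t_i)}\big).
$$

The last term telescopes, so its sum over any interval of indices $k\ge0$ has norm at most a fixed constant $c$. Average (4.4) over $k_q\le k<k_q+N$ and let $q\to\infty$. This gives

$$
\theta_i(x_i)\ge\theta_i(x_i^*)+\langle\lambda^\infty,A_i(x_i-x_i^*)\rangle-\frac cN\|A_i(x_i-x_i^*)\|.
$$

Letting $N\to\infty$ shows that $(x^*,\lambda^\infty)$ satisfies (2.1).

If $\lambda'$ and $\lambda''$ are two cluster points, then $\mathcal E^k(x^*,\lambda')-\mathcal E^k(x^*,\lambda'')$ converges. Hence so does $\|\lambda^k-\lambda'\|^2-\|\lambda^k-\lambda''\|^2$. Its limit equals both $-\|\lambda'-\lambda''\|^2$ and $\|\lambda'-\lambda''\|^2$, so $\lambda'=\lambda''$.

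For assertion 3, note that $A\bar x^K-b=(\lambda^0-\lambda^K)/(\gamma\beta K)$ and $\|\lambda^k-\lambda^*\|^2\le2\gamma\beta\mathcal E^0$. This gives the first bound in (4.3). By (2.2) and convexity,

$$
0\le\theta(\bar x^K)-\theta^*-\langle\lambda^*,A\bar x^K-b\rangle\le\frac1K\sum_{k<K}\Delta^k\le\frac{\mathcal E^0}K,
$$

which gives the second. So every cluster point of the bounded sequence $\{\bar x^K\}$ is a solution.

Let $x'$ and $x''$ be two such cluster points. The convergent sequence $\mathcal E^k(x',\lambda^*)-\mathcal E^k(x'',\lambda^*)$ is an affine function of the messages $\hat z_i^{k-p}$. The mean of $\hat z_i^{k-p}$ over $0\le k<K$ is $\sigma_i(\bar x^K)+O(1/K)$. Taking means therefore shows that $\psi(\bar x^K)$ converges, where

$$
\psi(x)=\sum_{i=2}^md_i\big(\|\sigma_i(x)-\sigma_i(x')\|^2-\|\sigma_i(x)-\sigma_i(x'')\|^2\big).
$$

Thus $\psi(x')=\psi(x'')$, which forces $\sigma_i(x')=\sigma_i(x'')$ for $i\ge2$. Also $\sigma_1(x')=\sigma_1(x'')=b$. Hence $A_ix_i'=A_ix_i''$ for all $i$, and $x'=x''$. ∎

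## 5. Divergence with all other fixed delays

In this section $\beta,\gamma>0$ are arbitrary. We reduce divergence to the location of a polynomial zero, and then test a pattern on the edges and on the cycles of $\Gamma$.

### 5.1. A spectral test

Call $C\in\mathbb C^{m\times m}$ a *test matrix* if it is Hermitian positive definite and $C_{ij}=0$ for nonadjacent $i\ne j$. Set $\tau_{ij}=0$ if $i=j$ or if $i$ and $j$ are nonadjacent, and define the matrix polynomial

$$
P_C(\zeta)_{ij}=C_{ij}\big[(1-\zeta)\zeta^{\tau_{ij}}+\gamma\zeta\big].\tag{5.1}
$$

We say that the pattern *diverges exponentially* if there is a problem in $\mathcal P(\Gamma)$, with $\theta=0$, $b=0$, $n_i=2$ and $A$ square and nonsingular, that has the following property. Started from $x^k=0$ for $k<0$ and from any $\lambda^0$ outside a proper subspace, Algorithm 1 satisfies $\limsup_k\|r^k\|^{1/k}>1$.

**Lemma 5.1.** *If $\det P_C(\zeta_0)=0$ for some test matrix $C$ and some $|\zeta_0|<1$, then the pattern diverges exponentially.*

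*Proof.* Let $A=C^{1/2}$, and let $A_i:\mathbb C\to\mathbb C^m$ be its $i$th column. Identify $\mathbb C$ with $\mathbb R^2$. The real transpose is then the complex adjoint, and $A_i^TA_j$ is multiplication by $C_{ij}$. With $\theta=0$ and $b=0$, we obtain a problem in $\mathcal P(\Gamma)$ on which Algorithm 1 reads

$$
(A\lambda^k)_i=\beta\sum_jC_{ij}x_j^{k-\tau_{ij}},\qquad A\lambda^{k+1}=A\lambda^k-\gamma\beta Cx^k .
$$

For zero primal starting values, the formal power series $X(\zeta)=\sum_{k\ge0}x^k\zeta^k$ therefore satisfies

$$
\beta P_C(\zeta)X(\zeta)=A\lambda^0 .
$$

Choose a row vector $y\neq0$ with $yP_C(\zeta_0)=0$. If $yA\lambda^0\ne0$, the radius of convergence of $X$ cannot exceed $|\zeta_0|$, since otherwise we could evaluate the last equation at $\zeta_0$. Hence $\limsup\|x^k\|^{1/k}>1$. The same holds for $r^k=Ax^k$, because $A$ is nonsingular. ∎

### 5.2. Edges and cycles

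**Lemma 5.2.** *If $\tau_{ij}\ge1$ and $\tau_{ji}\ge1$ for some edge, then the pattern diverges exponentially.*

*Proof.* Put $p=\tau_{ij}$, $q=\tau_{ji}$ and $n=p+q$. Let $C$ be the identity except for $C_{ij}=C_{ji}=c\in(0,1)$. Then $\det P_C$ has the factor

$$
F_c(\zeta)=(1-\zeta+\gamma\zeta)^2-c^2\big[(1-\zeta)\zeta^p+\gamma\zeta\big]\big[(1-\zeta)\zeta^q+\gamma\zeta\big].
$$

At $c=1$ we have $F_1(\zeta)=(1-\zeta)R(\zeta)$, where

$$
R(\zeta)=(1-\zeta)(1-\zeta^n)+\gamma\zeta(2-\zeta^p-\zeta^q).
$$

Since $p,q\ge1$, the real polynomial $R$ is monic of degree $n+1$, and $R(0)=1$. So the product of the moduli of its zeros is one.

Suppose that $R$ has no zero in the open unit disc. Then all its zeros lie on the unit circle. The monic polynomial $\zeta^{n+1}R(1/\zeta)$ has the same zeros with the same multiplicities, so it equals $R$. Differentiating this equality at $\zeta=1$, where $R(1)=0$, gives $R'(1)=-R'(1)$. But $R'(1)=-\gamma n\ne0$.

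Hence $F_1$ has a zero in the open unit disc. By Hurwitz's theorem, so does $F_c$ for $c<1$ close to one. Lemma 5.1 applies. ∎

**Lemma 5.3.** *Suppose that $\Gamma$ contains a cycle, labeled $1,\dots,n$ with $n\ge3$ and indices taken modulo $n$, such that*

$$
h:=\sum_{i=1}^n(\tau_{i,i+1}-\tau_{i+1,i})\ne0 .
$$

*Then the pattern diverges exponentially.*

*Proof.* Let $\varphi=\pi/(2n)$ and $\xi=e^{\mathrm i\varphi}$. Define the Hermitian $n\times n$ matrix $B$ by

$$
B_{ii}=2\cos\varphi,\qquad B_{i,i+1}=-\xi,\qquad B_{i+1,i}=-\bar\xi,
$$

with all other entries zero. It is circulant, with eigenvalues $2\cos\varphi-2\cos(\varphi+2\pi q/n)$, $q=0,\dots,n-1$. The eigenvalue for $q=0$ is zero, with eigenvector $\mathbf 1=(1,\dots,1)^T$. The others are positive; let $\kappa$ be their product. Then the adjugate of $B$ is $\kappa\mathbf 1\mathbf 1^T/n$.

Let $N_{ij}=B_{ij}\tau_{ij}$ and

$$
w=\mathbf 1^TN\mathbf 1=-\sum_i(\xi\tau_{i,i+1}+\bar\xi\tau_{i+1,i}).
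$$

Then $\operatorname{Im}w=-h\sin\varphi\ne0$.

For $\varepsilon>0$, let $C$ equal $B+\varepsilon^2I$ on the cycle and the identity on the other vertices, with no further entries. This is a test matrix. Let $\widetilde P(\zeta)$ be the diagonal block of $P_C(\zeta)$ that belongs to the cycle. With $a=1-\zeta+\gamma\zeta$, (5.1) becomes

$$
\widetilde P(\zeta)_{ij}=aC_{ij}-(1-\zeta)(1-\zeta^{\tau_{ij}})B_{ij}.
$$

Substitute $\zeta=1-\varepsilon u$. Uniformly for $u$ in compact subsets of $\mathbb C$, we have $a=\gamma+O(\varepsilon)$ and

$$
a^{-1}\widetilde P=B+\varepsilon^2\Big(I-\frac{u^2}\gamma N\Big)+O(\varepsilon^3).
$$

Expanding the determinant at $B$ gives, locally uniformly as $\varepsilon\to0$,

$$
\varepsilon^{-2}\det(a^{-1}\widetilde P)\longrightarrow\kappa\Big(1-\frac{u^2w}{\gamma n}\Big).
$$

Since $w$ is not real, the limit has a zero $u_0$ with $\operatorname{Re}u_0>0$. By Hurwitz's theorem, $\det\widetilde P(1-\varepsilon u)$ has zeros $u_\varepsilon\to u_0$. For small $\varepsilon$,

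$$
|1-\varepsilon u_\varepsilon|^2=1-2\varepsilon\operatorname{Re}u_\varepsilon+O(\varepsilon^2)<1,
$$

and Lemma 5.1 applies. ∎

### 5.3. The classification

**Theorem 5.4.** *Let $\tau$ be a delay pattern on $\Gamma$, $\beta>0$ and $\gamma\in(0,1)$. The following statements are equivalent.*

1. *For every problem in $\mathcal P(\Gamma)$ and all starting values, Algorithm 1 satisfies $r^k\to0$ and $\theta(x^k)\to\theta^*$.*
2. *For every problem in $\mathcal P(\Gamma)$ and all starting values, $\{x^k\}$ is bounded.*
3. *The pattern $\tau$ is additive.*

*Moreover, a pattern that is not additive diverges exponentially for every $\beta>0$ and every $\gamma>0$, on a problem that may depend on $\gamma$.*

*Proof.* Theorem 4.3 shows that statement 3 implies statements 1 and 2. Exponential divergence contradicts both of them, so it remains to prove the last assertion.

Suppose that $\tau$ does not diverge exponentially. By Lemma 5.2, at least one of $\tau_{ij}$ and $\tau_{ji}$ vanishes on each edge. They cannot both vanish, because the pattern can be executed. Hence $\omega_{ij}=\tau_{ij}-\tau_{ji}$ is a nonzero integer, and $\tau_{ij}=\max\{\omega_{ij},0\}$.

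By Lemma 5.3, the antisymmetric function $\omega$ sums to zero around every cycle. Summing it along paths from a root in each component therefore defines integers $t_i$ with $\omega_{ij}=t_j-t_i$. So $\tau$ is additive. ∎

**Corollary 5.5.** *Let $\gamma\in(0,1)$. Among the patterns that converge on all of $\mathcal P(\Gamma)$, the least possible value of $\max\tau_{ij}$ is $\chi(\Gamma)-1$, where $\chi(\Gamma)$ is the chromatic number. For the complete graph this value is $m-1$, and up to renumbering it is attained only by the pattern $\tau_{ij}=\max\{j-i,0\}$ of (1.2).*

*Proof.* If an additive pattern has largest delay $d$, then $1\le|t_i-t_j|\le d$ on every edge. So $t$ modulo $d+1$ is a proper coloring. Conversely, a proper coloring with values $0,\dots,\chi(\Gamma)-1$ defines an additive pattern with delays at most $\chi(\Gamma)-1$. Finally, $m$ distinct integers with spread $m-1$ are consecutive. ∎

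Averaging over the past with fixed weights does not lower the bound $m-1$.

**Corollary 5.6.** *Let $\Gamma$ be complete and $\beta,\gamma>0$. Suppose that in (3.1) block $i$ reads $x_j^k$ for $j<i$, and a fixed finite convex combination $\sum_{p\ge1}\pi_{ijp}x_j^{k-p}$ for $j>i$. Let $\bar\tau_{ij}=\sum_pp\,\pi_{ijp}$. If the iterates are bounded for all problems and starting values, then*

$$
\bar\tau_{1m}=\sum_{i=1}^{m-1}\bar\tau_{i,i+1}\ge m-1.
$$

*Proof.* For $j>i$, replace $\zeta^{\tau_{ij}}$ in (5.1) by the polynomial

$$
\sum_p\pi_{ijp}\zeta^p=1-\bar\tau_{ij}(1-\zeta)+O((1-\zeta)^2).
$$

The proof of Lemma 5.1 is unchanged, and that of Lemma 5.3 uses only this expansion. For $m\ge3$, apply Lemma 5.3 to the cycle $1,\dots,m$. The case $m=2$ is trivial. ∎

## 6. Convergence with random delays

Random updates are usually analyzed for averaged operators [5, 15], where the one-step inequality controls the change in every coordinate. Identity (4.2) has no term that controls $\hat z_i^k-z_i^k$. We use a different argument: one particular sequence of link failures makes Algorithm 2 perform a symmetric Gauss–Seidel pass, and this sequence recurs infinitely often.

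**Theorem 6.1.** *Let $m\ge2$, $\beta>0$ and $\alpha,\gamma\in(0,1)$. For every problem (1.1) and all starting values, the sequence $\{(x^k,\lambda^k)\}$ of Algorithm 2 converges almost surely to a saddle point. The bounds (4.3) hold in expectation with $\mathcal E^0$ replaced by $V^0$, where*

$$
V^k=\frac1{2\gamma\beta}\|\lambda^k-\lambda^*\|^2+\frac\beta{2\alpha}\sum_{i=2}^m\|z_i^k-z_i^*\|^2 .
$$

*Proof.* Write $s^k=(z_2^k,\dots,z_m^k,\lambda^k)$. The output $x^k$ is a continuous function of $s^k$, and so is $s^{k+1}$ for each value of $I_k$. Call $(\sigma_2(x^*),\dots,\sigma_m(x^*),\lambda^*)$ a *saddle state* if $(x^*,\lambda^*)$ is a saddle point.

*Step 1: a supermartingale.* Conditionally on the past, the mean of $\|z_i^{k+1}-z_i^*\|^2$ is $\alpha\|\hat z_i^k-z_i^*\|^2+(1-\alpha)\|z_i^k-z_i^*\|^2$. Hence (4.2) gives

$$
\mathbb E[V^{k+1}\mid I_0,\dots,I_{k-1}]=V^k-D^k .
$$

So $\mathbb EV^k\le V^0$ and $\sum_k\mathbb ED^k\le V^0$. The bounds in expectation follow as in the proof of (4.3). Moreover, almost surely $V^k$ converges, $\{s^k\}$ is bounded, $r^k\to0$ and $\theta(x^k)\to\theta^*$.

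The quantity $\sqrt{V^k}$ is the distance from $s^k$ to a saddle state in a fixed norm. As in [5], we apply the preceding conclusion to a countable dense set of saddle states and use the triangle inequality. It follows that, almost surely, $V^k$ converges for all saddle points simultaneously.

*Step 2: a recurring window.* The event

$$
I_n=\{m\},\quad I_{n+1}=\{m-1\},\quad\dots,\quad I_{n+m-2}=\{2\}\tag{6.1}
$$

has a fixed positive probability, and these events are independent on disjoint windows. So (6.1) holds for infinitely many $n$ almost surely. Fix an outcome for which this and the conclusions of Step 1 hold.

Pass to a subsequence of these $n$ along which $s^n$ converges. By continuity, $s^{n+p}\to s^{(p)}$ and $x^{n+p}\to x^{(p)}$ for $p=0,\dots,m-1$, and the limits obey Algorithm 2 with the sets (6.1). By Step 1 and lower semicontinuity, every $x^{(p)}$ solves (1.1). In particular all residuals vanish, so all the states $s^{(p)}$ have the same multiplier $\bar\lambda$.

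*Step 3: the window is a symmetric Gauss–Seidel pass.* Put $u=x^{(0)}$, $u'=x^{(m-1)}$, and $v_i=x_i^{(m-i)}$ for $i=2,\dots,m$. Thus $v_m=u_m$.

The vector $z_i$ is replaced only at sweep $p=m-i$. At the start of that sweep, $z_2,\dots,z_i$ still have their values from $s^{(0)}$. By induction, $z_{i+1}=\sum_{j>i}A_jv_j$. The outputs of blocks $1,\dots,i-1$ depend only on $\bar\lambda,z_2,\dots,z_i$, so they equal $u_1,\dots,u_{i-1}$. Consequently,

$$
v_i=\arg\min_{x_i}L_\beta(u_1,\dots,u_{i-1},x_i,v_{i+1},\dots,v_m,\bar\lambda),\qquad i=m,\dots,2,
$$

and the new value of $z_i$ is $\sum_{j\ge i}A_jv_j$. At sweep $p=m-1$ all the $z_i$ have this form, so

$$
u_i'=\arg\min_{x_i}L_\beta(u_1',\dots,u_{i-1}',x_i,v_{i+1},\dots,v_m,\bar\lambda),\qquad i=1,\dots,m.\tag{6.2}
$$

Thus $u'$ is obtained from $u$ by exact block minimizations of $L_\beta(\cdot,\bar\lambda)$, first backward and then forward.

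*Step 4: conclusion.* Both $u$ and $u'$ are solutions, so $L_\beta(u,\bar\lambda)=\theta^*=L_\beta(u',\bar\lambda)$. Hence none of these minimizations lowers the value. Since block minimizers are unique, none of them moves its block. Therefore $u'=u$ and $v_i=u_i$.

As $Au=b$, the optimality conditions of (6.2) now read $A_i^T\bar\lambda\in\partial\theta_i(u_i)$. So $(u,\bar\lambda)$ is a saddle point, and its saddle state $s^{(m-1)}$ is a cluster point of $\{s^k\}$. For this saddle point, $V^k$ converges and has a subsequence tending to zero. Thus $s^k\to s^{(m-1)}$, and by continuity $(x^k,\lambda^k)\to(u,\bar\lambda)$. ∎

## 7. Examples

Both examples use $\beta=1$, $b=0$ and scalar blocks. In Algorithm 1 we take $\tau_{ij}=\max\{j-i,0\}$.

### 7.1. Oscillation among solutions

Let $m=3$, $A_1=A_2=A_3=1$ and $\theta_1=\theta_3=0$, and let $\theta_2$ be the indicator function of $\{0\}$. Start from $\lambda^0=0$ and $x_2^{-1}=0$. For every $\gamma$, scheme (1.3) gives

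$$
\lambda^k=0,\qquad x_2^k=0,\qquad x_3^k=-x_1^k=x_3^{k-2}.
$$

If $x_3^{-1}\ne x_3^{-2}$, the iterates alternate between two solutions. So assertion 1 of Theorem 4.3 cannot be strengthened to convergence of $\{x^k\}$ in general.

On this problem a relay sweep with $\lambda^k=0$ gives $x_3^k=z_2^k$ and $(\hat z_2^k,\hat z_3^k)=(z_3^k,z_2^k)$. Suppose that the two links of Algorithm 2 always failed together. Then two distinct values $z_2^0$ and $z_3^0$ would be exchanged infinitely often, and $\{x^k\}$ would not converge. So the independence of the links in Theorem 6.1 cannot simply be dropped.

### 7.2. The step factor $\gamma=1$

Let $m=5$, $\theta=0$, $\gamma=1$, and

$$
(A_1,\dots,A_5)=\begin{pmatrix}0&1&2&1&0\\1&1&0&-1&-1\end{pmatrix}.
$$

Take $x_i^k=(-1)^k$ for all $i$ and $k$, and $\lambda^k=(-1)^k(2,0)^T$. Then $r^k=(-1)^k(4,0)^T$, so (3.2) holds. The vectors $\mu_i^k$ of (4.1) are

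$$
(\mu_1^k,\dots,\mu_5^k)=(-1)^k\begin{pmatrix}2&2&0&-2&-2\\0&-2&-2&-2&0\end{pmatrix}.
$$

Since $A_i^T\mu_i^k=0$ for every $i$, this is an orbit of Algorithm 1, and its residual has constant norm $4$. So the value $\gamma=1$ cannot be included in Theorems 4.3 and 5.4.

## 8. Conclusions

For identity coefficient matrices, the unit-step Gaussian back substitution of [11] is a delay line. Delays of this kind can replace the correction for all matrices of full column rank. For $\gamma\in(0,1)$, the additive patterns are exactly the fixed patterns that converge in value and feasibility on all problems, and the pattern contained in the back substitution has the smallest delays among them. Independent link failures give almost sure convergence of the iterates themselves.

Our classification does not cover delayed multipliers or deterministic delays that vary in time. We have not compared the practical speed of these methods with that of ADM-G.
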